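# Stabilization of Discrete-time NCSs with Long Input Delay and Markovian Packet Losses: A Test of Delay-Independent Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies mean-square stabilization of a linear plant whose input is delayed by $d$ steps and lost according to a two-state Markov chain with positive transition probabilities. The hold-input and zero-input strategies are both covered. The known necessary and sufficient conditions are coupled Riccati-type equations whose size grows with $d$. We introduce an index $\gamma_d$, computed from linear matrix inequalities whose size does not depend on $d$. It decides stabilizability unless it falls in an explicit window around 1, which is independent of the plant and shrinks exponentially in $d$. For a stabilizable plant with $n\ge1$ eigenvalues outside the unit circle, the condition $\gamma_d<1$ is necessary and sufficient for all delays beyond a threshold of order $n\log(n+1)$, with at most $n$ exceptions. For a stabilizable, exponentially unstable continuous-time plant sampled fast over a fixed channel, we find the critical delay up to a vanishing error and show that holding the input asymptotically triples it.

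## 1 Introduction

In a networked control system (NCS), commands reach the actuator through a shared channel, so they arrive late and sometimes not at all. A basic design question is how much delay an unstable plant can tolerate over a given lossy channel.

After a loss, the actuator usually applies either zero or its previous value. Schenato [2] showed that neither strategy is always better for the linear quadratic cost. Zacchia Lun et al. [3] treated more general compensation rules over Markov channels.

For independent losses, the effect of delay is well understood. Zhang et al. [4] characterized stabilizability under white multiplicative noise and input delay by a Riccati-type equation whose order does not depend on the delay. Tan et al. [5] derived explicit bounds for Bernoulli losses with zero input. The mean-square small-gain method of Elia [6] led to conditions involving unstable poles and delays in Qi et al. [7]. Li et al. [8] extended it to channels with independent random transmission times.

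For Markovian losses, Li et al. [9] gave a necessary and sufficient condition in the zero-input case, and Han et al. [10] gave one for Markov jump linear systems (MJLSs). The closest work is Li, Li and Zhang [1]. Their Theorem 2 states that, under an exact observability assumption, the hold-input system is stabilizable if and only if certain coupled algebraic Riccati-type equations (CAREs) have a solution with a positivity property. In [1,9,10], every stored input contributes its own unknown gain matrices. The equations therefore grow with the delay, and they do not show at which delay stabilizability is lost.

The obstacle is that each observation of the channel changes the expected effect of all inputs in transit. We show that this dependence can be separated from the controller, with an exponentially small relative error that is uniform over plants. The main results are as follows.

1. We obtain sufficient and necessary conditions of delay-independent size, separated by an explicit gap $\varepsilon_d$. No cost weights or observability assumption are needed.
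2. Beyond a threshold of order $n\log(n+1)$, the gap leaves at most $n$ delays undecided, where $n\geq1$ is the number of eigenvalues outside the unit circle. For $n=1$ the test is a closed formula.
3. For sampling period $h\to0$ over a fixed channel, we determine the critical delay of an exponentially unstable plant up to $o(1)$. Its leading term is three times larger with hold input than with zero input.

Section 2 states the problem, Section 3 contains the results, Section 4 gives an example and Section 5 concludes. The longer proofs are in the appendices.

*Notation.* A prime denotes transposition, $|x|_P^2=x^*Px$, and $\langle\cdot,\cdot\rangle_P$ is the associated inner product. For a sequence, $\|a\|_P^2=\sum_k\mathbb E|a_k|_P^2$. The subscript is omitted when $P=I$. The space $\mathcal H$ consists of the deterministic square-summable sequences in $\mathbb R^m$ that vanish at negative times. The delay operator is $(za)_k=a_{k-1}$. We write $j_\pm=\max(\pm j,0)$ and $0^0=1$.

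## 2 Problem Statement and Preliminaries

Consider the system
$$
x_{k+1}=Ax_k+Bv_k,\qquad v_k=\theta_ku_{k-d}+\kappa(1-\theta_k)v_{k-1},\qquad k\ge0, \tag{1}
$$
with $u_k\in\mathbb R^m$ and $\kappa\in[0,1]$. The hold-input strategy is $\kappa=1$ and the zero-input strategy is $\kappa=0$. The process $(\theta_k)_{k\in\mathbb Z}$ is a stationary Markov chain on $\{0,1\}$, with
$$
p=\mathrm P(\theta_{k+1}=0\mid\theta_k=0)\in(0,1),\qquad q=\mathrm P(\theta_{k+1}=0\mid\theta_k=1)\in(0,1).
$$
Let $\mathcal F_k=\sigma(\theta_j:j\le k)$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. An input is *admissible* if each $u_k$ is $\mathcal F_{k-1}$-measurable. Put $Y_k=(x_k,v_{k-1},u_{k-1},\dots,u_{k-d})$.

**Definition 1.** System (1) is *stabilizable* if some feedback $u_k=K_{\theta_{k-1}}Y_k$ gives $\mathbb E|Y_k|^2\to0$ for every $Y_0$. The *critical delay* $d^*$ is the smallest $d$ for which it is not stabilizable.

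**Problem 1.** Decide stabilizability, and locate $d^*$, by a test whose size does not grow with $d$.

**Remark 1.** For $\kappa=1$, system (1) is the augmented model (3)–(4) in the arXiv version of [1], for which the CAREs are derived. In this model the controller does not know the fate of the packets in transit.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $A$ has $n\ge1$ eigenvalues of modulus greater than 1, counted with multiplicity.

Stabilizability of $(A,B)$ is clearly necessary. Eigenvalues on the unit circle are allowed. The following fact is standard.

**Lemma 1.** System (1) is stabilizable if and only if, for every $Y_0$, some admissible input gives $\|Y\|+\|u\|<\infty$. Stabilizability with delay $d+1$ implies stabilizability with delay $d$.

*Proof.* A mean-square stable MJLS is exponentially mean-square stable [11, Theorem 3.9], which gives necessity. Conversely, given $\theta_{-1}=i$, the minimum of $\sum_{k\le N}\mathbb E(|Y_k|^2+|u_k|^2)$ is a quadratic form in $Y_0$. It is nondecreasing in $N$, and it is bounded because both modes have positive probability. The limits solve the coupled algebraic Riccati equations and form a Lyapunov function for the minimizing feedback. Finally, any sequence of packets that can be sent with delay $d+1$ can be sent with delay $d$. ∎

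## 3 Main Results

### 3.1 Stabilization with a Given Delay

Choose coordinates in which $A$ is block diagonal. Let $(A_1,G)$ be the part of $(A,B)$ belonging to the eigenvalues of modulus greater than 1, and put $F=A_1^{-1}$. Set
$$
\lambda=p-q,\quad \pi=\frac q{1-\lambda},\quad \mu=\kappa p,\quad r=\max(\mu,|\lambda|),\quad D=d+1,
$$
$$
c=\frac{\pi(1-p)(1-q)}4,\qquad \varepsilon_d=\frac{r^{D}}{(1-\pi)c}\Big(D+\frac5{1-r}\Big)^2,\qquad H(z)=\frac{1-\kappa z}{(1-\pi)(1-\kappa\lambda z)}. \tag{2}
$$
Here $\pi$ is the stationary loss probability.

For an $n\times n$ matrix $P\ge0$, define
$$
\Phi_P(g,\varphi)=\pi(1-p)\Big\{(1-q)|g|_P^2+p|g+\kappa\varphi|_P^2+\frac{\kappa^2\mu^2(1-p)}{1-\kappa\mu}|\varphi|_P^2\Big\}.
$$
For a square-summable sequence $\delta$, let
$$
g_t=\sum_{j\ge0}(\lambda F)^jG\delta_{t+j},\qquad \phi_t=\sum_{j\ge0}\mu^j\delta_{t-j},\qquad \mathcal N_P(\delta)=\sum_{t\in\mathbb Z}\Phi_P(g_t,G\phi_{t-1}). \tag{3}
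$$
A deterministic, delay-free quadratic problem now defines a matrix $\mathcal T(P)$:
$$
x'\mathcal T(P)x=\inf\Big\{\mathcal N_P(\delta):\ \delta\in\mathcal H,\ \sum_{j\ge0}F^jG\delta_j=x\Big\}. \tag{4}
$$
Finally, let $\mathcal C=\{P\ge0:F'PF\le P\}$ and
$$
C_d=A_1^{D}H(F),\qquad \mathcal T_d(P)=C_d'\mathcal T(P)C_d,
$$
$$
\gamma_d=\inf\{\gamma:\ \mathcal T_d(P)\le\gamma P\text{ for some }P\in\mathcal C,\ P>0\}. \tag{5}
$$

The index $\gamma_d$ can be computed by bisection on linear matrix inequalities (LMIs). Let $\mathcal R\subset\mathbb R^{2n}$ be the reachable subspace of the pair $\big(\operatorname{diag}(F,\lambda F),[G',G']'\big)$, and put
$$
\Psi_P(f,\phi)=\Phi_P(f-\mu\lambda Ff-\mu G\phi,\ G\phi).
$$

**Lemma 2.** The index $\gamma_d$ is nondecreasing in $d$ and tends to infinity. For $\gamma\geq0$, the following are equivalent.

1. $\gamma_d\ge\gamma$.
2. $\mathcal T_d(P)\ge\gamma P$ for some nonzero $P\in\mathcal C$.
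3. There are $P\in\mathcal C$ with $\operatorname{tr}P=1$ and a quadratic form $V$ on $\mathcal R$ such that, for all $(\xi,f)\in\mathcal R$ and $\phi\in\mathbb R^m$,
$$
\begin{aligned}
V(F\xi+G\phi,\lambda Ff+G\phi)-V(\xi,f)&\le\Psi_P(f,\phi),\\
V(\xi,f)+\sum_{j\ge0}\Psi_P((\lambda F)^jf,0)&\ge\gamma\,|C_d^{-1}(I-\mu F)\xi|_P^2 .
\end{aligned}\tag{6}
$$

*Proof.* See Appendix A.

The unknowns in (6) have orders $n$ and at most $2n$. The delay enters only through $A_1^{D}$.

**Theorem 1.** Under Assumption 1, the following statements hold.

(a) If $\gamma_d<1-\varepsilon_d$, then system (1) is stabilizable.

(b) If system (1) is stabilizable, then $(1-\varepsilon_d)\gamma_d<1$.

(c) There is a constant $K_0$, depending only on $p,q,\kappa$, such that
$$
\text{system (1) is stabilizable}\iff\gamma_d<1
$$
for all $d\ge d_0:=\lceil K_0n\log(n+1)\rceil$ outside a set of at most $n$ consecutive integers. Moreover, if $\hat d=\min\{d:\gamma_d\ge1\}$, then
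$$
|\max(d^*,d_0)-\max(\hat d,d_0)|\le n .
$$

*Proof.* See Appendix B.

**Remark 2.** Neither $\varepsilon_d$ nor $K_0$ depends on the plant. In particular, they are unaffected by poor controllability, Jordan blocks, or eigenvalues close to the unit circle. Hence $d^*$ is located to within $n$ steps by (6) and the usual augmented test at delays up to $d_0$, however large $d^*$ is.

**Remark 3.** Parts (a) and (b) give no information when $\varepsilon_d\ge1$, which can happen for short delays. Those delays, and the exceptional ones in (c), still need a test on the augmented state. The proof of (a) constructs a stabilizing input, but the optimal gain for a given quadratic cost is not addressed here.

**Corollary 1.** Let $n=1$ and $A_1=a$. Put $\rho_\pm=\Phi_1(1\mp\mu,\ \pm1-\lambda/a)^{1/2}$ and
$$
O(z)=\frac{\rho_+(1+z)+\rho_-(1-z)}{2(1-\lambda z/a)(1-\mu z)}.
$$
Then
$$
\gamma_d=(a^2-1)\,a^{2d}\,\big[H(1/a)\,O(1/a)\big]^2. \tag{7}
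$$

*Proof.* Only $G\delta$ enters (3) and (4), so we may take $G=1$. By Parseval's identity, $\mathcal N_1$ has the frequency weight
$$
\frac{\Phi_1(1-\mu z,\ z-\lambda/a)}{|1-\lambda z/a|^2|1-\mu z|^2},\qquad |z|=1.
$$
The numerator is a cosine polynomial of degree one with values $\rho_\pm^2>0$ at $z=\pm1$. The weight is therefore $|O(z)|^2$, and $O$ has no zero or pole in the closed unit disk. The least squared Hardy norm of a function with value $w$ at $1/a$ is $(1-a^{-2})w^2$. Hence $\mathcal T(1)=(1-a^{-2})O(1/a)^2$. ∎

**Remark 4.** If $\kappa=0$ and $p=q$, then $\varepsilon_d=0$ and the test is exact at every delay. Formula (7) then gives $p(a^2-1)a^{2d}<1-p$, the known scalar condition for Bernoulli losses [5].

### 3.2 Critical Delay under Fast Sampling

Let $(A_c,B_c)$ be a stabilizable continuous-time pair, and suppose that the largest real part $\alpha$ of an eigenvalue of $A_c$ is positive. In (1), take
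$$
A=e^{hA_c},\qquad B=\int_0^he^{sA_c}B_c\,ds.
$$
Let $(A_u,B_u)$ be the part of $(A_c,B_c)$ belonging to the open right half-plane. For $\kappa\in\{0,1\}$, define
$$
W(Z)=\int_0^\infty e^{-A_us}B_uZB_u'e^{-A_u's}ds,\qquad
\Gamma_\kappa(\tau)=\inf_{Z>0}\big\|W(Z)^{-1/2}A_u^\kappa e^{A_u\tau}B_uZ^{1/2}\big\|^2,
$$
where the norm is the spectral norm. For a single input one can take $Z=1$. The channel enters through the constants
$$
\sigma_0=\frac{\pi(1+\lambda)}{1-p},\qquad
\sigma_1=\frac{\pi}{1-p}\Big[\frac{1+\lambda}{(1-\lambda)^2}+\frac{2p}{(1-\lambda)(1-p)}+\frac{p(1+p)}{(1-p)^2}\Big].
$$

**Theorem 2.** Fix $(A_c,B_c)$ as above, $p,q\in(0,1)$ and $\kappa\in\{0,1\}$. For small $h$, the equation
$$
\sigma_\kappa h^{2\kappa+1}\Gamma_\kappa(\tau)=1
$$
has a unique solution $\tau_h>0$. As $h\to0$,
$$
hd^*=\tau_h+o(1)=\frac{2\kappa+1}{2\alpha}\log\frac1h+O\Big(\log\log\frac1h\Big).
$$
In particular, the ratio of the hold-input critical delay to the zero-input critical delay tends to 3.

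*Proof.* See Appendix C.

**Remark 5.** With zero input, a loss produces an error of the size of the input. With hold input, it produces an error of the size of the input's increment, which is smaller by a factor of order $h$. This accounts for the extra factor $h^2$.

## 4 Numerical Example

Take the channel in the example of [1], namely $p=0.9$ and $q=0.3$. Then $\lambda=0.6$ and $\pi=0.75$. Let $A=1.01$ and $B=1$.

For hold input, $\rho_+\approx0.166776$ and $\rho_-\approx0.591786$. Formula (7) gives $\gamma_d\approx0.00271233\times1.0201^d$, so
$$
\gamma_{296}\approx0.98083,\qquad \gamma_{297}\approx1.00055 .
$$
At both delays $\varepsilon_d<10^{-6}$. By Theorem 1 and Lemma 1, the system is stabilizable exactly when $d\le296$. The augmented state at $d=297$ has dimension 299.

For zero input, $\gamma_d\approx0.227550\times1.0201^d$, so $\gamma_{74}\approx0.9923$ and $\gamma_{75}\approx1.0122$. At both delays $\varepsilon_d<10^{-9}$. The system is stabilizable exactly when $d\le74$.

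## 5 Conclusion

Over a two-state Markov channel with positive transition probabilities, LMIs of fixed size decide stabilizability up to a gap that is independent of the plant and exponentially small in the delay. Beyond a threshold of order $n\log(n+1)$, at most $n$ delays remain undecided. Under fast sampling, the test yields the asymptotic critical delay and a factor of three in favor of holding the input. It remains open whether a test of fixed size can be exact at every delay.

## Appendix A. Proof of Lemma 2

Put $\bar c=2/(1-r)^2$. For $P\in\mathcal C$,
$$
c\|G\delta\|_P^2\le4c\|g\|_P^2\le\mathcal N_P(\delta)\le\bar c\|G\delta\|_P^2. \tag{A.1}
$$
The first inequality follows from $G\delta_t=g_t-\lambda Fg_{t+1}$. The second follows from the definition of $\Phi_P$ and holds for every $P\ge0$. For the third, both $\|g\|_P$ and $\|G\phi\|_P$ are at most $\|G\delta\|_P/(1-r)$, and $(1-p)(1+4p+p^2)\le2$.

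The map $\mathcal T_d$ is monotone and positively homogeneous, hence continuous at positive definite matrices. Each function $P\mapsto x'\mathcal T_d(P)x$ is an infimum of linear functions, hence upper semicontinuous.

Delaying $\delta$ in (4) replaces $x$ by $Fx$ at the same cost. Thus $\mathcal T_d(P)\in\mathcal C$ and
$$
\mathcal T_{d+1}(P)=A_1'\mathcal T_d(P)A_1\ge\mathcal T_d(P).
$$
In particular, $\gamma_d$ is nondecreasing.

*Equivalence of 1 and 2.* We use the perturbation argument of nonlinear Perron–Frobenius theory [13]. Suppose that $\mathcal T_d(P)\ge\gamma P$ with $0\neq P\ge0$, and that $\mathcal T_d(\tilde P)\le\tilde\gamma\tilde P$ with $\tilde P>0$. Let $s>0$ be the least number with $P\le s\tilde P$. Then $\gamma P\le s\tilde\gamma\tilde P$, so $\gamma\le\tilde\gamma$. Thus 2 implies 1.

Conversely, fix $P_0>0$ in $\mathcal C$ and $\eta>0$. Brouwer's theorem on $\{P\in\mathcal C:\operatorname{tr}P=1\}$ gives $P_\eta$ and $\beta_\eta>0$ with
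$$
\mathcal T_d(P_\eta+\eta P_0)+\eta P_0=\beta_\eta P_\eta .
$$
Then $P_\eta>0$ and $\mathcal T_d(P_\eta)\le\beta_\eta P_\eta$, so $\beta_\eta\ge\gamma_d$. By upper semicontinuity, any limit point $P$ as $\eta\to0$ satisfies $\mathcal T_d(P)\ge\gamma_dP$.

Also, $\mathcal T_0(P_0)>0$ by (A.1). Since $F^d\to0$, statement 2 holds with $P=P_0$ and any given $\gamma$ once $d$ is large. Hence $\gamma_d\to\infty$.

*Equivalence of 2 and 3.* This is a storage-function argument [14]. Write $\delta=(1-\mu z)\phi$ with $\phi\in\mathcal H$, and put
$$
\xi_t=\sum_{j\geq0}F^jG\phi_{t+j},\qquad f_t=\sum_{j\geq0}(\lambda F)^jG\phi_{t+j}.
$$
Then $\xi_{t-1}=F\xi_t+G\phi_{t-1}$, $f_{t-1}=\lambda Ff_t+G\phi_{t-1}$ and $g_t=f_t-\mu f_{t-1}$. Consequently,
$$
\mathcal N_P(\delta)=\sum_{t\ge1}\Psi_P(f_t,\phi_{t-1})+\sum_{j\ge0}\Psi_P((\lambda F)^jf_0,0),\qquad \sum_jF^jG\delta_j=(I-\mu F)\xi_0 .
$$
By density, $\mathcal T_d(P)\ge\gamma P$ holds if and only if
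$$
\mathcal N_P(\delta)\ge\gamma|C_d^{-1}(I-\mu F)\xi_0|_P^2
$$
for all finitely supported $\phi\in\mathcal H$. Summing the first inequality in (6) over $t\geq1$ and using the second gives this bound.

Conversely, let $V(\xi,f)$ be the infimum of $\sum_{t\ge1}\Psi_P(f_t,\phi_{t-1})$ over finitely supported $\phi\in\mathcal H$ with $(\xi_0,f_0)=(\xi,f)$. This is a quadratic form on $\mathcal R$, and it satisfies (6). ∎

## Appendix B. Proof of Theorem 1

Both (a) and (b) are trivial if $\varepsilon_d\ge1$, so in B.1–B.4 we assume $\varepsilon_d<1$. The modes inside the unit circle are square-summable whenever $v$ is, so we discard them. Then $A=\operatorname{diag}(A_1,A_0)$, the spectrum of $A_0$ lies on the unit circle, and $(A,B)$ is controllable. A seminorm $|\cdot|_P$ with $P\in\mathcal C$ acts on the first block.

### B.1 An exact reduction

Let $\ell_k=1-\theta_k$ and $\omega_k=\ell_k-q-\lambda\ell_{k-1}$. Then $\mathbb E_{k-1}\omega_k=0$, and
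$$
\ell_k=\pi+\beta_k+\sum_{j=0}^d\lambda^j\omega_{k-j},\qquad \beta_k=\lambda^D(\ell_{k-D}-\pi).
$$

Put $w_k=u_{k-d}$ for $k\ge0$, and $w_{-1}=v_{-1}$. Thus $w_k$ is $\mathcal F_{k-D}$-measurable. For $k\ge0$, let $\delta_k=w_k-\kappa w_{k-1}$ and $e_k=w_k-v_k$, and set both to zero for $k<0$. By (1), $e_k=\ell_k(\delta_k+\kappa e_{k-1})$. Hence
$$
e_{t-1}=\sum_{i\ge1}\kappa^{i-1}\ell_{t-1}\cdots\ell_{t-i}\,\delta_{t-i}. \tag{B.1}
$$
The $i$th term has mean square at most $p^{i-1}\mathbb E|\delta_{t-i}|^2$, so the map $\delta\mapsto e$ is bounded.

Since $e_{k-1}=\ell_{k-1}e_{k-1}$, we have $\ell_ke_{k-1}=(p+\omega_k)e_{k-1}$. Together with $p-\pi=\lambda(1-\pi)$, this gives
$$
v_k-\mu v_{k-1}=y_k-\kappa\omega_ke_{k-1}-\sum_{j=0}^d\lambda^j\omega_{k-j}\delta_k,
$$
where
$$
y_k=(1-\pi)(w_k-\kappa\lambda w_{k-1})-\beta_k\delta_k. \tag{B.2}
$$

Set $x_{-1}=A^{-1}(x_0-Bv_{-1})$. In the spirit of Artstein's reduction [12], define
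$$
\chi_k=x_k-\mu x_{k-1}-\sum_{t<k\le s\le t+d}\lambda^{s-t}\omega_tA^{k-s-1}B\delta_s .
$$
In $\chi_{k+1}-A\chi_k$, only the terms with $t=k$ or $s=k$ survive from the double sums. Those with $t<k=s$ cancel against the corresponding terms of $B(v_k-\mu v_{k-1})$. Therefore
$$
\chi_{k+1}=A\chi_k+By_k-\nu_k,\qquad
\nu_k=\omega_k\Big(\kappa Be_{k-1}+\sum_{j=0}^d\lambda^jA^{-j}B\delta_{k+j}\Big). \tag{B.3}
$$
The bracket is $\mathcal F_{k-1}$-measurable, so $\nu$ is a martingale difference sequence. If $\|w\|<\infty$, then $\|\nu\|<\infty$, and $\|x\|<\infty$ is equivalent to $\|\chi\|<\infty$.

### B.2 The energy of the noise

Let $\mathcal U$ be the space of sequences $w$ such that $\|w\|<\infty$, $w_k=0$ for $k<d$, and $w_k$ is $\mathcal F_{k-D}$-measurable.

**Lemma 3.** The map $w\mapsto y$ in (B.2) is a bijection of $\mathcal U$ with a bounded causal inverse. For $w\in\mathcal U$ and $P\in\mathcal C$,
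$$
(1-\varepsilon_d)\,\mathbb E\mathcal N_P(Hy)\le\|\nu\|_P^2\le(1-\varepsilon_d)^{-1}\,\mathbb E\mathcal N_P(Hy). \tag{B.4}
$$

*Proof.* We compare both $\|\nu\|_P^2$ and $\mathbb E\mathcal N_P(Hy)$ with $\mathbb E\mathcal N_P(\delta)$.

*Step 1: expansion.* Define
$$
a_{t,j}=\lambda^j\omega_t\quad(j\ge0),\qquad a_{t,j}=\kappa^{|j|}\omega_t\ell_{t-1}\cdots\ell_{t+j}\quad(j<0).
$$
By (B.1), the first block of $\nu_t$ is $\sum_{j\le d}a_{t,j}F^{j_+}G\delta_{t+j}$. This sum vanishes for $t<0$.

The conditional variance $\mathbb E_{t-1}\omega_t^2$ is $p(1-p)$ if $\ell_{t-1}=1$, and $q(1-q)$ otherwise. So for $i\le j$,
$$
c_{ij}=c_{ji}:=\mathbb E[a_{t,i}a_{t,j}]=
\begin{cases}\pi(1-p)(1+\lambda)\lambda^{i+j},& i\ge0,\\ \pi(1-p)\mu^{|i|}\kappa^{j_-}\lambda^{j_+},& i<0.\end{cases}
$$
We claim that
$$
\mathcal N_P(\delta)=\sum_{t,i,j\in\mathbb Z}c_{ij}\,\langle F^{i_+}G\delta_{t+i},F^{j_+}G\delta_{t+j}\rangle_P. \tag{B.5}
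$$
Indeed,
$$
\Phi_P(g,\varphi)=\pi(1-p)\Big\{(1+\lambda)|g|_P^2+2\mu\langle g,\varphi\rangle_P+\frac{\kappa\mu(1-\mu^2)}{1-\kappa\mu}|\varphi|_P^2\Big\}.
$$
The first two terms give the pairs in (B.5) with $i,j\ge0$ and the pairs of opposite sign. After summation over $t$, the third term gives the coefficient $\pi(1-p)\mu^L\kappa\mu/(1-\kappa\mu)$ at lag $L\ge0$. The pairs with $i,j<0$ give the same coefficient.

*Step 2: decoupling.* Fix $i\le j$. Let $L=j-i$, and let $b$ be the distance from 0 to the interval $[i,j]$. We show that the contributions of $(i,j)$ to $\|\nu\|_P^2$ and to $\mathbb E\mathcal N_P(\delta)$ differ by at most
$$
r^{D+b+(L-D)_+/2}\,\|G\delta\|_P^2. \tag{B.6}
$$

If $j>d$, the term is absent from $\nu$. Then (B.6) follows from $|c_{ij}|\le r^{i+j}$ for $i\geq0$, and from $|c_{ij}|\le r^{L}$ for $i<0$.

If $j\le d$, the inner product in (B.5) is $\mathcal F_s$-measurable for $s=t+j-D$. Since $F$ is a contraction for $|\cdot|_P$, it suffices to estimate $\Delta=\mathbb E_s[a_{t,i}a_{t,j}]-c_{ij}$ and apply the Cauchy–Schwarz inequality. There are three cases.

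- Suppose $i\ge0$. The two conditional variances differ by $\lambda(1-p-q)$, so $|\Delta|\le|\lambda|^{i+j}|\lambda|^{D-j}\le r^{D+b}$.
- Suppose $i<0$ and $L\le D$. Then
$$
\Delta=(1-p)\mu^{|i|}\kappa^{j_-}\lambda^{j_++D-L}(\ell_s-\pi).
$$
Since $|i|+j_+=L+b$, again $|\Delta|\le r^{D+b}$.
- Suppose $i<0$ and $L>D$. With $X=\ell_s\cdots\ell_{t+i}$,
$$
\Delta=(1-p)\kappa^{|i|+j_-}\lambda^{j_+}p^{D-j}(X-\mathbb EX).
$$
We have $\mathbb E_{t+i}X=p^{L-D}\ell_{t+i}$ and $\mathbb EX=\pi p^{L-D}$, so $\mathbb E_{t+i}(X-\mathbb EX)^2\le p^{L-D}$. As $|i|=(D-j)+(L-D)$, it follows that $\mathbb E_{t+i}\Delta^2\le r^{2(D+b)+L-D}$. This suffices because $\delta_{t+i}$ is $\mathcal F_{t+i}$-measurable.

Put $U=1/(1-\sqrt r)$, so that $U\le2/(1-r)$. For fixed $L$, the sum of $r^b$ over $i$ is $L+(1+r)/(1-r)\le L+U$. Also
$$
2\sum_{L\ge0}(L+U)\,r^{(L-D)_+/2}\le(D+2U)^2 .
$$
Summing (B.6) and using (A.1), we obtain
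$$
\big|\|\nu\|_P^2-\mathbb E\mathcal N_P(\delta)\big|\le\varepsilon'\,\mathbb E\mathcal N_P(\delta),\qquad \varepsilon'=r^D(D+2U)^2/c. \tag{B.7}
$$

*Step 3: change of input.* Let $\beta$ denote multiplication by $\beta_k$. Equation (B.2) reads
$$
y=(I-\beta H)(1-\pi)(1-\kappa\lambda z)w .
$$
We have $|\beta_k|\le r^D$, and $|H|\le2/((1-\pi)(1-r))$ on the unit circle. Put
$$
\varepsilon''=\frac{2r^D\sqrt{\bar c/c}}{(1-\pi)(1-r)}.
$$
Since $\sqrt c\le1/2$, definition (2) gives $\varepsilon'+2\varepsilon''\le\varepsilon_d$. In particular, $\beta H$ has norm less than 1, and a Neumann series gives the bounded causal inverse.

Moreover, $Hy=\delta-H\beta\delta$. By (A.1) and the triangle inequality,
$$
\Big|\sqrt{\mathbb E\mathcal N_P(Hy)}-\sqrt{\mathbb E\mathcal N_P(\delta)}\Big|\le\varepsilon''\sqrt{\mathbb E\mathcal N_P(\delta)} .
$$
Combining this with (B.7) and $(1-\varepsilon')(1-\varepsilon'')^2\ge1-\varepsilon_d$ proves (B.4). ∎

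### B.3 Proof of (b)

We work in the first block. By Lemma 2, there is a nonzero $P\in\mathcal C$ with $\mathcal T_d(P)\ge\gamma_dP$. Take $Y_0=(x_0,0,\dots,0)$, with $x_0$ chosen so that $\chi_0=(I-\mu F)x_0$ satisfies $|\chi_0|_P>0$.

Lemma 1 supplies $w\in\mathcal U$ with $\|\chi\|<\infty$. By (B.3),
$$
\chi_0+\sum_{k\ge0}F^{k+1}(Gy_k-\nu_k)=0 .
$$
Let $\Pi_{-1}=\mathbb E_{-1}$ and $\Pi_t=\mathbb E_t-\mathbb E_{t-1}$ for $t\ge0$. Put $\nu_{-1}=-\chi_0$. Since $\Pi_ty_k=0$ for $k<t+D$, applying $\Pi_t$ gives
$$
\sum_{j\ge0}F^jG\,\Pi_ty_{t+D+j}=A_1^D\nu_t,\qquad t\ge-1 .
$$
Thus a shift of $H\Pi_ty$ is feasible in (4) for $x=C_d\nu_t$. Hence $\mathcal N_P(H\Pi_ty)\ge\gamma_d|\nu_t|_P^2$ almost surely.

The sequences $\Pi_ty$ are mutually orthogonal and sum to $y$. By (B.4),
$$
\sum_{t\ge0}\mathbb E|\nu_t|_P^2\ge(1-\varepsilon_d)\gamma_d\Big(|\chi_0|_P^2+\sum_{t\ge0}\mathbb E|\nu_t|_P^2\Big).
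$$
The sums are finite and $|\chi_0|_P>0$, so $(1-\varepsilon_d)\gamma_d<1$. ∎

### B.4 Proof of (a)

*Step 1: the modes on the unit circle need arbitrarily little energy.* This fact is known [15], and we include the short argument. Let $W_N=\sum_{j\le N}A^{-j}BB'A'^{-j}$. The least energy of $(y_j)_{j\le N}$ with $\sum_jA^{-j}By_j=x$ is $x'W_N^{-1}x$, and $W_N^{-1}$ decreases to a limit $\Omega$.

For $M\le N$ we have $W_N^{-1}W_MW_N^{-1}\le W_N^{-1}$. Hence $\Omega W_M\Omega\le\Omega$ for all $M$, and so $B'A'^{-j}\Omega\to0$. Controllability gives $A'^{-j}\Omega\to0$. Since $A_0$ has its spectrum on the unit circle, the symmetric matrix $\Omega$ vanishes on the second block.

*Step 2: the response to one innovation.* Choose $P>0$ in $\mathcal C$ and $\gamma<1-\varepsilon_d$ with $\mathcal T_d(P)<\gamma P$. The range of $H$ is dense in $\mathcal H$, and the constraint in (4) has finite rank. The infimum may therefore be restricted to $\delta=Hy$.

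Taking near-minimizers on a basis and extending linearly gives square-summable matrices $\hat M_j$, $j\geq0$, with
$$
\sum_jF^jG\hat M_j=A_1^D,\qquad \mathcal N_P(H\hat Mx)\le\gamma|x|_P^2 .
$$

Let $\tilde P=\operatorname{diag}(P,\eta I)$. By Lemma 3 and boundedness of $y\mapsto\nu$, there is a constant $K_1$, independent of $\eta$, such that for $y\in\mathcal U$,
$$
\|\nu\|_{\tilde P}^2\le\mathbb E\mathcal M(y),\qquad \mathcal M(y)=(1-\varepsilon_d)^{-1}\mathcal N_P(Hy)+\eta K_1\sum_k|y_k|^2. \tag{B.8}
$$
Fix $\eta>0$ so small that $\mathcal M(\hat Mx)<|x|_P^2$ for $x\ne0$.

Now truncate the sequence $[\hat M_j,0]$. Correct the small error in the first block by controllability, and correct the second block by Step 1. The result is arbitrarily close to $[\hat M_j,0]$ in square-sum norm. We thus obtain $M_0,\dots,M_J$ and $\vartheta<1$ with
$$
\sum_{j=0}^JA^{-j}BM_j=A^D,\qquad \mathcal M(Mx)\le\vartheta^2|x|_{\tilde P}^2. \tag{B.9}
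$$
Set $M_j=0$ for all other $j$.

*Step 3: the input.* Given $Y_0$, write $w=\bar w+\tilde w$. Here $\bar w$ contains the initial data and vanishes for $k\ge d$, while $\tilde w$ vanishes for $k<d$. Correspondingly, $y=\bar y+\tilde y$ and $\nu=\bar\nu+\tilde\nu$. We have $\|\bar\nu\|<\infty$ and $\bar y_k=0$ for $k>d$.

Define the $\mathcal F_{-1}$-measurable vector
$$
\nu_{-1}=-\chi_0-\sum_{k=0}^dA^{-k-1}B\bar y_k,
$$
and choose
$$
\tilde y_k=\sum_{t\ge-1}M_{k-t-D}\,\nu_t. \tag{B.10}
$$
This recursion is well defined and admissible. Indeed, $\nu_t$ depends only on $\tilde y_k$ with $k\le t+d$, and these depend only on $\nu_s$ with $s<t$.

For $T\geq0$, let $E_T^2=\sum_{t=0}^T\mathbb E|\nu_t|_{\tilde P}^2$. Dropping the terms with $t\geq T$ in (B.10) gives an element of $\mathcal U$ and does not change $\tilde\nu_0,\dots,\tilde\nu_T$. Apply (B.8) to this element. By (B.9), shift invariance of $\mathcal M$, and orthogonality of the $\nu_t$,
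$$
E_T\le\|\bar\nu\|_{\tilde P}+\vartheta\big(\mathbb E|\nu_{-1}|_{\tilde P}^2+E_T^2\big)^{1/2}.
$$
Hence $E_T$ is bounded. It follows that $\nu$, $y$, $w$ and $v$ have finite norm.

Finally, (B.3) gives
$$
\chi_k=A^k\Big[\chi_0+\sum_{j<k}A^{-j-1}(By_j-\nu_j)\Big].
$$
By the identity in (B.9), the contribution of $\nu_t$ cancels once $k>t+D+J$. This includes $t=-1$, which accounts for the initial data. For large $k$, $\chi_k$ is therefore a finite moving average of $\nu$. Thus $\|\chi\|<\infty$ and $\|x\|<\infty$, and Lemma 1 applies. ∎

### B.5 Proof of (c)

The next lemma shows that $\gamma_d$ cannot linger near 1. Its second step is a quantitative version of Pták's observation [16] that a contraction of $\mathbb C^n$ with spectral radius below 1 has a strictly contractive $n$th power.

**Lemma 4.** There is $K\geq1$, depending only on $p,q,\kappa$, such that $\gamma_d\ge1/2$ implies
$$
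\gamma_{d+n}\ge\big(1+(K(d+n))^{-2n}\big)\gamma_d .
$$

*Proof.* Take a nonzero $P\in\mathcal C$ with $S:=\mathcal T_d(P)\ge\gamma_dP$. Then $S\in\mathcal C$, $P\le2S$ and $\mathcal T_d(S)\ge\gamma_dS$. Put $\hat S=A_1'^nSA_1^n=\mathcal T_{d+n}(P)$, so that $\hat S\in\mathcal C$ and $\hat S\geq S$.

*Step 1: decay within $D+O(n)$ steps.* By (4) and (A.1), every $y\in\mathcal H$ satisfies
$$
\Big|\sum_{j\geq0}F^{D+j}Gy_j\Big|_S^2\le\mathcal N_P(Hy)\le2\bar c\,\|H\|_\infty^2\|Gy\|_S^2 .
$$
The resulting bound extends to complex $y$.

Let $g=(I-\lambda\zeta F)^{-1}Gu$, with $|\zeta|=1$ and $u\in\mathbb C^m$. Then $|Gu|_S\le2|g|_S$. For a scalar square-summable sequence $(b_j)_{j\geq0}$, take $y=(1-\lambda\zeta z)^{-1}bu$. This gives
$$
\Big|\sum_jb_jF^{D+j}g\Big|_S^2\le K_2|g|_S^2\sum_j|b_j|^2,
$$
for a positive integer $K_2$ depending only on $p,q,\kappa$.

The operator $b\mapsto S^{1/2}\sum_jb_jF^{D+j}g$ has rank at most $n$. Bounding its Hilbert–Schmidt norm gives $\sum_j|F^{D+j}g|_S^2\le nK_2|g|_S^2$. The terms are nonincreasing, so
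$$
|F^Ng|_S^2\le\tfrac12|g|_S^2,\qquad N=D+2nK_2 .
$$

*Step 2: decay within $n$ steps.* Let $\psi_k=(S-F'SF)^{1/2}F^{k-n}g$ for $k\ge0$. Telescoping gives
$$
\sum_{k<n}|\psi_k|^2=|g|_{\hat S-S}^2,\qquad \sum_{k<N+n}|\psi_k|^2\ge\tfrac12|g|_S^2 .
$$
By the Cayley–Hamilton theorem, $\det(I-zF)\sum_k\psi_kz^k$ is a polynomial of degree less than $n$. Its coefficient sequence has norm at most $2^n|g|_{\hat S-S}$.

For $|f|\le1$, division by $1-fz$ increases the norm of the first $N+n$ coefficients by a factor of at most $N+n$. Dividing by the $n$ factors of $\det(I-zF)$, we obtain
$$
\tfrac12|g|_S^2\le(2N+2n)^{2n}|g|_{\hat S-S}^2. \tag{B.11}
$$

*Step 3: conclusion.* At each frequency, the Fourier transform of the sequence $(g_t)$ in (3) has the form considered in Step 1. Parseval's identity, (B.11) and (A.1) give
$$
\mathcal N_{\hat S}(\delta)-\mathcal N_S(\delta)=\mathcal N_{\hat S-S}(\delta)\ge\frac{c}{2\bar c}(2N+2n)^{-2n}\mathcal N_S(\delta).
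$$
For a suitable $K$, the coefficient is at least $\eta:=(K(d+n))^{-2n}$. Therefore
$$
\mathcal T_{d+n}(\hat S)\ge(1+\eta)A_1'^n\mathcal T_d(S)A_1^n\ge(1+\eta)\gamma_d\hat S ,
$$
and Lemma 2 completes the proof. ∎

By (2), we can choose $K_0$ so that for all $d\ge d_0$,
$$
\varepsilon_{d+1}\le\varepsilon_d\le\tfrac14(K(d+n))^{-2n}.
$$
Let $d_1$ be the first $d\ge d_0$ with $\gamma_d\ge1-\varepsilon_d$. It exists because $\gamma_d\to\infty$.

For $d_0\le d<d_1$, we have $\gamma_d<1$, and the system is stabilizable by (a). For $d\ge d_1+n$, Lemma 4 gives
$$
(1-\varepsilon_d)\gamma_d\ge(1-\varepsilon_{d_1})^2(1+4\varepsilon_{d_1})\ge1 .
$$
So $\gamma_d\ge1$, and the system is not stabilizable by (b).

Only $d_1,\dots,d_1+n-1$ can therefore be exceptional. By the monotonicity in Lemmas 1 and 2, both $\max(d^*,d_0)$ and $\max(\hat d,d_0)$ lie in $[d_1,d_1+n]$. ∎

## Appendix C. Proof of Theorem 2

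For small $h$, the sampled pair satisfies Assumption 1 and $F=e^{-hA_u}$. The matrix $\int_0^he^{sA_u}ds$ is invertible and commutes with $F$, so a change of coordinates gives $G=B_u$. Both $\gamma_d$ and $\Gamma_\kappa$ depend on $B_u$ only through its range. We may thus assume that $G$ has full column rank.

*Step 1: the frequency weight is nearly constant.* Fix $P>0$ in $\mathcal C$ and put $R=G'PG$. In this step, sequences carry the inner product $\sum_t\delta_t'R\tilde\delta_t$. Let
$$
W_h(Z)=\sum_{j\ge0}F^jGZG'F'^j .
$$
The feasible sequence of least norm in (4) is
$$
\delta^\circ_j=R^{-1}G'F'^jW_h(R^{-1})^{-1}x,\qquad \|\delta^\circ\|^2=x'W_h(R^{-1})^{-1}x .
$$

Every contraction $T$ of a Euclidean space satisfies
$$
|\xi-T\xi|^2\le2\langle\xi-T\xi,\xi\rangle\le2\operatorname{tr}(I-T)|\xi|^2 .
$$
Put $\eta^2=2\operatorname{tr}(I-F)$, which is $O(h)$. Taking $T=F$ shows that $I-F$ has norm at most $\eta$ for $|\cdot|_P$.

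Next take for $T$ the left shift on the $n$-dimensional space of sequences $(R^{-1}G'F'^j\xi)_{j\ge0}$. This contraction is similar to $F'$. Hence
$$
\|(1-z)\delta^\circ\|^2=2\langle\delta^\circ-T\delta^\circ,\delta^\circ\rangle\le\eta^2\|\delta^\circ\|^2 .
$$

Polarize (B.5). For each $(i,j)$, the sum over $t$ of the inner products for $\delta$ and $\delta^\circ$ differs from $\langle\delta,\delta^\circ\rangle$ by at most $2(|i|+|j|)\eta\|\delta\|\|\delta^\circ\|$. Since $|c_{ij}|\le r^{\max(|i|,|j|)}$, it follows that
$$
|\mathcal N_P(\delta,\delta^\circ)-\sigma\langle\delta,\delta^\circ\rangle|\le K_3\eta\|\delta\|\|\delta^\circ\|.
$$
Here $K_3$ depends only on $p,q,\kappa$, and summing the geometric series gives
$$
\sigma=\sum_{i,j}c_{ij}=\sigma_\kappa(1-\pi)^2(1-\kappa\lambda)^2 .
$$

Every feasible sequence has the form $\delta^\circ+\delta$ with $\delta\perp\delta^\circ$, and $\mathcal N_P(\delta)\ge c\|\delta\|^2$. Completing the square gives
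$$
(\sigma-K_3\eta-K_3^2\eta^2/c)\,W_h(R^{-1})^{-1}\le\mathcal T(P)\le(\sigma+K_3\eta)\,W_h(R^{-1})^{-1}.
$$
These bounds are uniform in $P$. Hence $\gamma_d=(1+O(\sqrt h))\,\sigma\gamma_d^\circ$, uniformly in $d$, where $\gamma_d^\circ$ is defined by (5) with $\mathcal T(P)$ replaced by $W_h((G'PG)^{-1})^{-1}$.

*Step 2: elimination of $P$.* We claim that
$$
\gamma_d^\circ=\inf_{Z>0}\big\|W_h(Z)^{-1/2}C_dGZ^{1/2}\big\|^2. \tag{C.1}
$$
Suppose that $P$ is feasible at level $\gamma$, and put $Z=(G'PG)^{-1}$. Then
$$
G'C_d'W_h(Z)^{-1}C_dG\le\gamma Z^{-1},
$$
which says that the squared norm in (C.1) is at most $\gamma$.

Conversely, given such a $Z$, put $P=\gamma^{-1}C_d'W_h(Z)^{-1}C_d$. Since $FW_h(Z)F'\le W_h(Z)$, we have $P\in\mathcal C$. Also $(G'PG)^{-1}\ge Z$, so $P$ is feasible at level $\gamma$.

*Step 3: passage to continuous time.* For all $Z$ and $\xi$, the entries of $s\mapsto Z^{1/2}B_u'e^{-A_u's}\xi$ lie in one finite-dimensional space of decaying exponential polynomials, which is closed under differentiation. Comparing quadratic forms on this space gives, uniformly in $Z$,
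$$
hW_h=(1+O(h))W,\qquad A_uWA_u'\le K_4^2W,\qquad e^{-A_us}We^{-A_u's}\le\vartheta(s)W. \tag{C.2}
$$
The first relation is meant in the order of symmetric matrices, and $\vartheta(s)<1$ for each $s>0$.

There is a function $\psi$, analytic near 0 with $\psi(0)=1$, such that
$$
C_d=\frac{\psi(hA_u)\,(hA_u)^\kappa e^{A_uDh}}{(1-\pi)(1-\kappa\lambda)} .
$$
By (C.2), $W^{-1/2}\psi(hA_u)W^{1/2}=I+O(h)$ uniformly in $Z$. Combining this with Step 1 and (C.1) yields
$$
\gamma_d=(1+O(\sqrt h))\,\sigma_\kappa h^{2\kappa+1}\Gamma_\kappa(Dh),\qquad\text{uniformly in }d. \tag{C.3}
$$

*Step 4: the critical delay.* Let $\zeta$ be an eigenvalue of $A_u$ with real part $\alpha$. Testing with a left eigenvector gives the lower bound below, and taking $Z=I$ gives the upper bound:
$$
2\alpha|\zeta|^{2\kappa}e^{2\alpha\tau}\le\Gamma_\kappa(\tau)\le K_5(1+\tau)^{2n-2}e^{2\alpha\tau}. \tag{C.4}
$$
By (C.2), for $s>0$,
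$$
\vartheta(s)^{-1}\Gamma_\kappa(\tau)\le\Gamma_\kappa(\tau+s)\le e^{2K_4s}\Gamma_\kappa(\tau).
$$
So $\Gamma_\kappa$ is continuous and strictly increasing. Thus $\tau_h$ exists and is unique for small $h$, and (C.4) gives its stated expansion.

Fix $s>0$ and put $d_\pm=\lfloor(\tau_h\pm s)/h\rfloor$. By (C.3),
$$
\gamma_{d_-}\le(1+o(1))\vartheta(s),\qquad \gamma_{d_+}\ge(1+o(1))\vartheta(s)^{-1}.
$$
Since $d_\pm\to\infty$, we have $\varepsilon_{d_\pm}\to0$. Theorem 1 and Lemma 1 give $d_-<d^*\le d_+$ for small $h$. As $s$ is arbitrary, $hd^*=\tau_h+o(1)$. ∎

## References

[1] H. Li, X. Li, H. Zhang. Optimal control for discrete-time NCSs with input delay and Markovian packet losses: hold-input case. *Automatica* 132 (2021), 109806; arXiv:2010.07461.

[2] L. Schenato. To zero or to hold control inputs with lossy links? *IEEE Trans. Automat. Control* 54 (2009).

[3] Y. Zacchia Lun, F. Smarra, A. D'Innocenzo. Optimal control over Markovian wireless communication channels under generalized packet dropout compensation. *Automatica* 176 (2025), 112240.

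[4] H. Zhang, L. Li, J. Xu, M. Fu. Linear quadratic regulation and stabilization of discrete-time systems with delay and multiplicative noise. *IEEE Trans. Automat. Control* 60 (2015).

[5] C. Tan, L. Li, H. Zhang. Stabilization of networked control systems with both network-induced delay and packet dropout. *Automatica* 59 (2015).

[6] N. Elia. Remote stabilization over fading channels. *Systems Control Lett.* 54 (2005).

[7] T. Qi, J. Chen, W. Su, M. Fu. Control under stochastic multiplicative uncertainties: Part I, fundamental conditions of stabilizability. *IEEE Trans. Automat. Control* 62 (2017).

[8] J. Li, J. Lu, W. Su. Mean-square stability and stabilizability for LTI and stochastic systems connected in feedback. arXiv:2402.04074.

[9] H. Li, C. Han, H. Zhang. Stabilization for networked control systems with simultaneous input delay and Markovian packet losses. arXiv:1808.06777.

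[10] C. Han, H. Li, H. Zhang. Optimal stabilization control for discrete-time Markov jump linear system with control input delay. arXiv:1902.06235.

[11] O. L. V. Costa, M. D. Fragoso, R. P. Marques. *Discrete-Time Markov Jump Linear Systems.* Springer, 2005.

[12] Z. Artstein. Linear systems with delayed controls: a reduction. *IEEE Trans. Automat. Control* 27 (1982).

[13] B. Lemmens, R. Nussbaum. *Nonlinear Perron–Frobenius Theory.* Cambridge University Press, 2012.

[14] J. C. Willems. Dissipative dynamical systems, Part II: linear systems with quadratic supply rates. *Arch. Rational Mech. Anal.* 45 (1972).

[15] E. Priola, J. Zabczyk. Null controllability with vanishing energy. *SIAM J. Control Optim.* 42 (2003).

[16] V. Pták. Norms and the spectral radius of matrices. *Czechoslovak Math. J.* 12 (1962).
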